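# Tractable Subclasses of Multi-Scale Allen Reasoning Beyond Product Relations and Totally Ordered Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen-Solal recently proved that algebraic closure decides multi-scale interval networks when the scales are totally ordered and each constraint consists of one preconvex relation per scale. We strengthen this theorem in two ways. For totally ordered scales, we allow arbitrary unions of basic multi-scale relations. Algebraic closure then decides a class of Horn relations, which is strictly larger as soon as there are two scales. Every set containing the basic relations and a non-Horn relation is NP-complete. For partially ordered qualitative scales, we classify the product classes that contain the basic and universal relations. Unless P = NP, a tractable one exists exactly when each scale is incomparable with at most one other. The largest one then allows preconvex relations at the scales comparable with all others, and convex relations at the remaining scales. Tractability of Horn relations also holds for intervals that may shrink to points.

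## 1 Introduction

Qualitative temporal reasoning describes events by their relative positions. Its standard language is Allen's interval algebra [Allen 1983]. Satisfiability in this algebra is NP-complete, but the preconvex relations, also called ORD-Horn, form a largest tractable subclass among those containing the basic relations [Nebel and Bürckert 1995; Ligozat 1994].

Temporal information often comes at several precisions: two events may start on the same day but at different hours. Euzenat [1995] studied how relations change with the scale. Cohen-Solal, Bouzid and Niveau [2015] introduced qualitative scales, of which only the relative fineness is known. Their multi-algebra framework [2026] represents a multi-scale constraint as a product relation, with one classical relation per scale.

Within this framework, Cohen-Solal [2026a] proved that products of preconvex relations are algebraically tractable over totally ordered scales, whether these are qualitative or dense ("analog"). This result has three limitations.

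- Product relations cannot express a statement such as "if the two events start on the same day, then the first starts at an earlier hour".
- Scales need not be totally ordered, as weeks and months show. The full point algebra is known to become NP-complete in that setting (see the introduction of [Cohen-Solal 2026b]), which leaves the question of its tractable fragments.
- Intervals may not become points at a coarse scale. That paper leaves this case for future work.

In this article we address all three. Let $d(P)$ be the largest number of scales incomparable with a single scale in the finite partial order $P$ of scales. Our main result, Theorem 18, is summarized below. The last column assumes P ≠ NP.

| Order of scales | Sets of interval relations considered | Largest tractable set |
|---|---|---|
| $d(P)=0$ | all sets containing the basic relations | the multi-scale Horn relations |
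| $d(P)=1$ | product classes containing the basic and universal relations | preconvex at scales comparable with all others, convex elsewhere |
| $d(P)\ge2$ | all sets containing the basic relations | none |

Algebraic closure decides all the tractable cases. For $m$ totally ordered scales there are at least $m^m$ Horn relations, against at most $868^m$ products of preconvex relations. When $d(P)\le1$, Horn relations also remain tractable for entities that may be points at some scales and intervals at others.

Our Horn clauses generalize those of Nebel and Bürckert, whose hardness theorem is the only specialized result used in our proofs. Combining solutions lexicographically is an idea of Cohen-Solal [2026a]. Bodirsky et al. [2022] obtained a related Horn classification for the block algebra. There each coordinate can be compared on its own, whereas here a fine coordinate is meaningful only inside a coarse granule.

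Section 2 fixes the framework. Sections 3.1 and 3.2 introduce a finite semantics and the Horn relations. Sections 3.3 and 3.4 prove tractability, Sections 3.5 and 3.6 prove hardness, and Section 3.7 assembles the classification.

## 2 Background

### 2.1 Qualitative Reasoning

The thirteen basic Allen relations are the possible orderings of the endpoints $x^-<x^+$ and $y^-<y^+$ of two intervals. An Allen relation is a union of basic ones, which we call its members.

An Allen relation is *convex* if it is defined by a conjunction of endpoint comparisons $u\le v$ and $u<v$. It is *preconvex* if it is defined by a conjunction of implications whose premises are endpoint equalities and whose conclusion is one such comparison. There are 868 preconvex relations. We use the following theorem.

**Theorem NB** [Nebel and Bürckert 1995]. *If $r$ is not preconvex, then satisfiability is NP-complete for networks whose constraints are basic, universal, or $r$.*

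### 2.2 Multi-Scale Qualitative Reasoning

Let $(P,\preceq)$ be a finite nonempty partial order, where $g\preceq h$ means that scale $g$ is finer than scale $h$. The *degree* $d(g)$ is the number of scales incomparable with $g$, and $d(P)=\max_g d(g)$.

**Definition 1.** A *realization* of $P$ is a linearly ordered set of instants together with, for each $g\in P$, a partition into convex sets called *granules*. If $g\preceq h$, each granule of $g$ must lie in a granule of $h$.

We write $u<_g v$, $u=_g v$ and $u\le_g v$ to compare the $g$-granules of two instants. The formulas $u<_g v$ and $u\le_g v$ are the *atoms* from $u$ to $v$ at scale $g$. The negation of an atom is an atom. Note that $u<_g v$ implies $u<v$, hence $u\le_h v$ for every $h$. Also, $u\le_g v$ implies $u\le_h v$ whenever $g\preceq h$.

Scales are *qualitative*: a formula is satisfiable if it has a solution in some realization.

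**Example 2.** Days, weeks and months are ordered with $d(P)=1$. Adding years gives $d(P)=2$, since weeks are incomparable with both months and years. Only this order matters here, not the lengths of the granules.

When $P$ is a chain, we number its scales $1,\dots,m$ from coarsest to finest. The analog scales of Cohen-Solal [2026a] are then, up to isomorphism, the lexicographic order on $\mathbb Q^m$, where $u=_k v$ means that the first $k$ coordinates agree. We take $u=_0v$ to be always true, and write
$$u\lhd_k v\quad\text{for}\quad u=_{k-1}v\ \wedge\ u<_k v .$$

### 2.3 Multi-Scale Relations and Networks

**Definition 3.** An *interval* is a pair of instants with $x^-<_g x^+$ for every $g$. A *generalized interval* only satisfies $x^-\le_g x^+$ for every $g$. A *basic relation* between two instants, intervals or generalized intervals is a satisfiable specification of all comparisons of their endpoints at all scales. A *relation* is a union of basic relations.

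Relations are between intervals unless stated otherwise. The *product relation* $(r_g)_{g\in P}$ imposes the Allen relation $r_g$ at each scale $g$. A *product class* is a set $\prod_g S_g$ of product relations, where each $S_g$ is a set of Allen relations.

A network $N$ assigns a relation $N^{xy}$ to each pair of variables, with $N^{yx}$ the converse of $N^{xy}$ and $N^{xx}$ contained in equality at all scales. We write $\mathrm{SAT}(S)$ for satisfiability of networks in which each pair of distinct variables is unconstrained or carries a relation of $S$. When $S$ contains the basic relations, several constraints on one pair can be simulated by equal copies of a variable.

The composition $R\circ R'$ is the union of the basic relations $B$ such that $xRy\wedge yR'z\wedge xBz$ is satisfiable. A *subalgebra* contains the basic relations and is closed under intersection, converse and composition. The *algebraic closure* of $N$ is obtained by repeating
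$$N^{xz}\leftarrow N^{xz}\cap(N^{xy}\circ N^{yz})$$
for all $x,y,z$, not necessarily distinct, until nothing changes.

For product relations, the multi-algebra framework uses a weaker procedure, which we call *scale-wise closure*. It applies Allen's composition at each scale. It also deletes from $N_h^{xy}$ any member that is compatible with no member of $N_g^{xy}$, for some other scale $g$. Both procedures preserve solutions.

## 3 Contributions

### 3.1 A Finite Semantics: Words of Boundaries

A word $w=w_1\cdots w_\ell$ over the alphabet $P$ defines a realization $T_w$ on $\{0,\dots,\ell\}$. The letter $w_i$ lies between $i-1$ and $i$, and it is a granule boundary for exactly the scales $g\preceq w_i$.

**Proposition 4.** *Any $n$ instants of a realization can be mapped into some $T_w$ with $|w|\le n|P|$, preserving all comparisons at all scales. Each $T_w$ embeds into discrete scales on $\mathbb Q$ and, if $P$ is a chain, into the analog scales.*

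*Proof.* List the instants in increasing order. Between two consecutive ones, write once each scale that separates them. If $h$ separates them, so does every $g\preceq h$, so the comparisons are preserved.

To obtain discrete scales, extend $w$ in both directions by repeating all the letters of $P$, and place the boundaries at half-integers. To obtain analog scales, map each position to the tuple of the indices of its granules at scales $1,\dots,m$. ∎

Thus these semantics agree on satisfiability, and every $\mathrm{SAT}(S)$ is in NP.

### 3.2 Horn Relations

**Definition 5.** A *Horn clause* is a formula
$$u_1=_{g_1}v_1\ \wedge\dots\wedge\ u_s=_{g_s}v_s\ \to\ \gamma ,$$
where $s\ge0$, each $g_i$ has degree $0$, and $\gamma$ is an atom at any scale. A relation is *Horn* if it is defined by a conjunction of Horn clauses on the endpoints.

We denote by $\mathcal H_P$ the set of Horn relations between intervals. We denote by $\mathcal K_P$ the product class that allows the preconvex relations at scales of degree $0$ and the convex relations at the other scales. Clearly $\mathcal K_P\subseteq\mathcal H_P$. For a chain, $\mathcal K_P$ is the tractable class of Cohen-Solal [2026a].

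**Example 6.** With two ordered scales, the clause $x^-=_1y^-\to x^-<_2y^-$ expresses the statement about days and hours from the introduction. Listing the coarse scale first, it allows (during, during) and (starts, overlaps). It forbids the basic relation (starts, during), so it is not a product relation.

We now characterize Horn relations for chains. For a basic relation $B$, let $E(B)$ be the conjunction of all equalities $u=_kv$ true in $B$. A relation $R$ *supports* $B$ if, for each formula $u\lhd_kv$ true in $B$, some member of $R$ satisfies $E(B)\wedge u\lhd_kv$. There is always at least one such formula, namely $x^-\lhd_1x^+$.

**Proposition 7.** *Let $P$ be a chain. A relation between intervals is Horn if and only if it contains every basic relation that it supports.*

*Proof.* Suppose that $R$ is Horn and supports $B$, and that a clause defining $R$ fails in $B$. Its premises belong to $E(B)$, so $R\wedge E(B)$ entails its conclusion, an atom from $u$ to $v$ at some scale $k$. Since this atom fails in $B$, either $v\lhd_ju$ holds in $B$ for some $j\le k$, or the atom is strict and $u=_kv$ belongs to $E(B)$. Both cases contradict support.

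Conversely, suppose that each basic $B$ outside $R$ is unsupported, as witnessed by some $u\lhd_kv$. The Horn clause $E(B)\to v\le_ku$ is true on $R$ and false in $B$. Together these clauses define $R$. ∎

### 3.3 Completeness

In this section we show that, when $d(P)\le1$, three elementary inference rules detect every inconsistent set of atoms.

**Definition 8.** Let $\Phi$ be a set of atoms on a finite set $V$ of variables. Write $u\sqsubseteq_gv$ if $\Phi$ contains $u\le_gv$, and $u\sqsubset_gv$ if it contains $u<_gv$. The set $\Phi$ is *closed* if the following hold.

- (C1) Each $\sqsubseteq_g$ is a preorder, each $\sqsubset_g$ is irreflexive, and $u\sqsubseteq_gu'\sqsubset_gv'\sqsubseteq_gv$ implies $u\sqsubset_gv$.
- (C2) If $u\sqsubset_gv$, then $u\sqsubseteq_hv$ for every $h$.
- (C3) If $u\sqsubseteq_gv$ and $g\preceq h$, then $u\sqsubseteq_hv$.

A *ranking* at scale $g$ is a map $\theta_g:V\to\mathbb Q\cap(0,1)$ that is monotone for $\sqsubseteq_g$ and satisfies $\theta_g(u)=\theta_g(v)$ only if $u\sqsubseteq_gv\sqsubseteq_gu$. Any linear extension of the quotient order gives one. If $u\sqsubset_gv$, then $\theta_g(u)<\theta_g(v)$ by (C1) and (C2).

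The main step concerns two incomparable scales $a$ and $b$. Put $s_j=a$ for odd $j$ and $s_j=b$ for even $j$. Let $U$ be the realization on $\mathbb Q$ in which, for each integer $j$, the segment $[j,j+1]$ is a granule of $s_{j+1}$, and all other granules are singletons. Any two distinct instants of $U$ are separated by $a$ or by $b$.

**Proposition 9.** *Every closed set of atoms at the scales $a$ and $b$ has a solution in $U$.*

*Proof.* Let the *height* $\alpha(v)$ be the greatest $j\ge0$ for which there is a sequence
$$v_0\sqsubset_{s_1}v_1\sqsubset_{s_2}\cdots\sqsubset_{s_j}v_j=v .$$
By (C1) and (C2), no variable repeats in such a sequence, so heights are finite. If $\alpha(u)=j$, then:

1. $u\sqsubseteq_{s_j}v$ implies $\alpha(v)\ge j$;
2. $u\sqsubseteq_{s_{j+1}}v$ implies $\alpha(v)\ge j-1$;
3. $u\sqsubset_{s_{j+1}}v$ implies $\alpha(v)\ge j+1$.

To see this, take a longest sequence ending in $u$. For 1, replace $u$ by $v$. For 3, append $v$. For 2, with $j\ge1$, rule (C2) and $s_{j-1}=s_{j+1}$ give $v_{j-1}\sqsubseteq_{s_{j-1}}u\sqsubseteq_{s_{j-1}}v$. So we may delete $u$ and replace $v_{j-1}$ by $v$.

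Call a variable $v$ of height $j$ *late* if $t\sqsubseteq_{s_j}v$ for some $t$ of height $j+1$. Define
$$\rho(v)=\begin{cases}j+1&\text{if $v$ is late,}\\ j+\theta_{s_j}(v)&\text{otherwise.}\end{cases}$$
Consider an atom of $\Phi$ from $u$ to $v$, and let $j=\alpha(u)$.

*The atom is at scale $s_{j+1}$.* The granule of $\rho(u)$ is $[j,j+1]$. If the atom is strict, then $\rho(v)>j+1$ by 3. If it is weak, then by 2 either $\alpha(v)\ge j$, or $\alpha(v)=j-1$ and $u$ witnesses that $v$ is late. In both cases $\rho(v)\ge j$. So the atom holds.

*The atom is at scale $s_j$ and $u$ is not late.* Then $\rho(u)$ lies in $(j,j+1)$, where the granules of $s_j$ are singletons. By 1, either $\rho(v)\ge j+1$ or $\rho(v)=j+\theta_{s_j}(v)$. The atom holds in both cases.

*The atom is at scale $s_j$ and $u$ is late*, with witness $t$. By (C1), $\Phi$ contains the same atom from $t$ to $v$. That atom holds by the first case, since $t$ has height $j+1$ and $s_j=s_{j+2}$. Finally, $\rho(t)$ and $\rho(u)=j+1$ lie in the same granule $[j+1,j+2]$ of $s_j$. ∎

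**Theorem 10.** *If $d(P)\le1$, every closed set has a solution in which, for each scale $g$ of degree $0$, $u=_gv$ holds only if $u\sqsubseteq_gv\sqsubseteq_gu$. If $P$ is a chain, any choice of rankings gives such a solution $(\theta_1,\dots,\theta_m)$ in $\mathbb Q^m$.*

*Proof.* Partition $P$ into *layers*: the singletons of degree $0$ and the incomparable pairs. A scale outside a pair is comparable with both its elements and cannot lie between them, so it is above both or below both. Hence the layers are totally ordered. List them as $\Lambda_1,\dots,\Lambda_p$ from coarsest to finest.

Choose a solution $\rho_i:V\to\mathbb Q$ of the atoms at the scales of $\Lambda_i$. For a singleton layer, use a ranking, with singleton granules. For a pair, use Proposition 9.

Order $\mathbb Q^p$ lexicographically. For $g\in\Lambda_i$, put two tuples in the same $g$-granule when their first $i-1$ coordinates agree and their $i$-th coordinates lie in the same $g$-granule. This is a realization of $P$. Let $\rho=(\rho_1,\dots,\rho_p)$.

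Take an atom of $\Phi$ from $u$ to $v$ at a scale $g\in\Lambda_i$, and let $j<i$. By (C2) and (C3), $u\sqsubseteq_hv$ for all $h\in\Lambda_j$. Distinct rationals are separated by some scale of $\Lambda_j$, so $\rho_j(u)\le\rho_j(v)$. If one of these inequalities is strict, then $\rho(u)<_g\rho(v)$. Otherwise the atom holds by the choice of $\rho_i$.

Finally, if $\Lambda_i=\{g\}$ and $\rho(u)=_g\rho(v)$, then $\theta_g(u)=\theta_g(v)$, so $u\sqsubseteq_gv\sqsubseteq_gu$. ∎

### 3.4 Tractable Fragments

**Theorem 11.** *Let $d(P)\le1$. A network of Horn relations, between intervals or between generalized intervals, is satisfiable if and only if its algebraic closure contains no empty relation. This can be tested in time polynomial in the size of the network and in $|P|$. For networks over $\mathcal K_P$, scale-wise closure suffices.*

*Proof.* Let $M$ be the closure of a Horn network $N$. An empty relation in $M$ proves unsatisfiability, so suppose there is none. For endpoints $u$ of $x$ and $v$ of $y$, put an atom from $u$ to $v$ in $\Phi$ when $M^{xy}$ entails it.

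The inclusions $M^{xx}\subseteq M^{xy}\circ M^{yx}$ and $M^{xy}\subseteq M^{xx}\circ M^{xy}$ show that $M^{xx}$ and $M^{xy}$ entail the same atoms on the endpoints of $x$. So any atom on the four endpoints of $x$ and $y$ belongs to $\Phi$ exactly when $M^{xy}$ entails it.

The set $\Phi$ is closed. Transitivity follows from $M^{xz}\subseteq M^{xy}\circ M^{yz}$, and irreflexivity from nonemptiness. Rules (C2) and (C3) are valid in every realization.

Take the solution of $\Phi$ given by Theorem 10. It assigns an entity of the required kind to each variable, because the defining atoms of Definition 3 belong to $\Phi$. Consider a clause of $N^{xy}$ whose premises hold in this solution. They are equalities at scales of degree $0$, so by Theorem 10 they are entailed by $M^{xy}$. As $M^{xy}\subseteq N^{xy}$, the conclusion is entailed too. It therefore belongs to $\Phi$ and holds. Thus $N$ is satisfied.

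A basic relation is described by an ordering of four endpoints and, for each of the three gaps, the down-set of scales that have a boundary there. When $d(P)\le1$ there are $O(|P|)$ down-sets, hence $O(|P|^3)$ basic relations. The composition table is obtained by listing the $O(|P|^5)$ configurations of six endpoints. So the closure takes polynomial time.

For scale-wise closure, let $\Phi$ contain the atoms at each scale $g$ that are entailed by the components $M_g^{xy}$. Allen's composition gives (C1), and the deletion of incompatible members gives (C2) and (C3). Each component of $N$ is defined by Horn clauses at its own scale, so the same argument applies. ∎

**Proposition 12.** *For a chain of $m$ scales, $\mathcal H_P$ is a subalgebra with at least $m^m$ elements. It strictly contains $\mathcal K_P$ when $m\ge2$.*

*Proof.* Basic relations are conjunctions of atoms, and closure under intersection and converse is clear.

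Let $R$ and $R'$ be Horn, and let $R\circ R'$ support a basic relation $B$ between $x$ and $z$. The formula $\Psi=xRy\wedge yR'z\wedge E(B)$ is satisfiable, so the atoms it entails form a closed set. Consider endpoints $u,v$ of $x$ and $z$.

- If $u\le_kv$ fails in $B$, then $v\lhd_ju$ holds in $B$ for some $j\le k$. By support, $u\not\sqsubseteq_kv$.
- If $u=_kv$ holds in $B$, then $u\sqsubseteq_kv\sqsubseteq_ku$.

A linear extension of an induced suborder extends to a linear extension of the whole order. We can therefore choose each $\theta_k$ to order these four endpoints as $B$ does at scale $k$. The solution $(\theta_1,\dots,\theta_m)$ realizes $B$, and it satisfies $\Psi$ by the argument of Theorem 11. So $B\subseteq R\circ R'$, and $R\circ R'$ is Horn by Proposition 7.

For each map $f:\{1,\dots,m\}\to\{1,\dots,m\}$, take the clauses
$$x^-=_{k-1}y^-\ \wedge\ x^+=_{f(k)}y^+\ \to\ y^-\le_kx^-\qquad(1\le k\le m).$$
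A pair with $x^-\lhd_ky^-$ and $x^+\lhd_ly^+$ satisfies them exactly when $l\le f(k)$. These $m^m$ relations are therefore distinct. The clause of Example 6 gives strictness for every $m\ge2$. ∎

### 3.5 Hardness for Totally Ordered Scales

Our reductions are written on endpoints. The next proposition justifies this for every $P$.

**Proposition 13.** *Let $S$ contain the basic relations and a relation $R$. Satisfiability of conjunctions of basic relations between instants and of constraints $[u,u']\,R\,[v,v']$ reduces in polynomial time to $\mathrm{SAT}(S)$.*

*Proof.* Represent each instant $u$ by an interval $I_u$ with left endpoint $u$. A basic relation between $u$ and $v$, together with equality of the right endpoints at all scales, is a basic relation between $I_u$ and $I_v$. Represent $[u,u']$ by a new variable that starts $I_u$ and meets $I_{u'}$ at all scales.

The left endpoints of any solution of this network solve the original formula. Conversely, take a solution of the formula in some $T_w$, append all the letters of $P$, and end every $I_u$ at the last position. ∎

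**Theorem 14.** *Let $P$ be a chain. If $S$ contains the basic relations and a relation $R\notin\mathcal H_P$, then $\mathrm{SAT}(S)$ is NP-complete.*

*Proof.* By Theorem NB we may assume $m\ge2$. By Proposition 7, $R$ supports a basic relation $B$ that it does not contain. We first observe:

(∗) $B$ is not determined by $E(B)$ together with a single formula $u\lhd_kv$ true in $B$.

Indeed, support would otherwise give $B\subseteq R$. In particular, $B$ is neither *meets* nor its converse at scale 1, since then only one pair of endpoints would remain to be compared. Two cases are left.

*Case 1: the four endpoints of $B$ are distinct at scale 1.* Then $B$ is determined by its Allen relation $\beta$ at scale 1. Let $r$ collect the Allen relations at scale 1 of the members of $R$. It supports $\beta$ and does not contain it. By Proposition 7 for one scale, $r$ is not preconvex.

Take a classical network over $r$ and the basic relations. Write its basic constraints and the conditions $x^-<x^+$ on endpoints, reading $<$ as $\lhd_1$ and $=$ as $=_m$. For each constraint $x\,r\,y$, create a fresh copy $\hat u$ of each of its four endpoints $u$, and impose
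$$u\lhd_2\hat u,\qquad[\hat x^-,\hat x^+]\,R\,[\hat y^-,\hat y^+].$$

Any solution, viewed at scale 1, solves the classical network. Conversely, given a classical solution $\sigma$, place each $u$ at $(\sigma(u),0,\dots,0)\in\mathbb Q^m$. For each constraint $x\,r\,y$, choose a member of $R$ with the required relation at scale 1. Realize it on the copies, with first coordinates given by $\sigma$ and positive second coordinates. Theorem NB and Proposition 13 now give hardness.

*Case 2: $x^-=_1y^-$ or $x^+=_1y^+$ in $B$.* Under $E(B)$, both left endpoints precede both right endpoints at scale 1. A basic relation satisfying $E(B)$ is therefore determined by the relation between the left endpoints and the relation between the right endpoints. By (∗), neither is $=_m$ in $B$. So $B$ is given by
$$p\lhd_kq\ \wedge\ p'\lhd_lq',\qquad\{p,q\}=\{x^-,y^-\},\quad\{p',q'\}=\{x^+,y^+\}.$$
By support, $R$ has two members satisfying $E(B)$: one, $B_1$, with $p\lhd_kq$, and one, $B_2$, with $p'\lhd_lq'$.

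For instants $u=_{k-1}v$ and $u'=_{l-1}v'$, let $D(u,v,u',v')$ be the following gadget, on fresh $x$ and $y$:
$$xRy,\qquad p\lhd_kv,\qquad u\lhd_kq,\qquad p'\lhd_lv',\qquad u'\lhd_lq'.$$
If $v\le_ku$ and $v'\le_lu'$, the gadget forces $B$, which is impossible. So it implies
$$u<_kv\ \vee\ u'<_lv'.\tag{1}$$

Conversely, suppose that (1) holds in $\mathbb Q^m$, with negative first coordinates for $u,v$ and positive ones for $u',v'$. If $u<_kv$, place $p$ and $q$ strictly between $u$ and $v$ at scale $k$, related as in $B_2$. Place $p'$ below and $q'$ above both $u'$ and $v'$ at scale $l$, keeping their first $l-1$ coordinates and a positive first coordinate. This realizes $B_2$ and satisfies the gadget. If $u'<_lv'$, use $B_1$ symmetrically.

We now reduce from 3SAT. Take two anchors $o,o'$. For each literal $\lambda$, take an instant $u_\lambda$ with $o\lhd_ku_\lambda$. For each clause $\lambda_0\vee\lambda_1\vee\lambda_2$, take instants $c_0,c_1,c_2$ with $o'\lhd_lc_i$, and impose
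$$D(u_{\lambda_i},u_{\neg\lambda_i},c_i,c_{i+1})\qquad(i\in\mathbb Z/3).$$

In a solution, the literals with $u_\lambda<_ku_{\neg\lambda}$ are mutually consistent. Every clause contains one, since the three inequalities $c_i<_lc_{i+1}$ cannot all hold.

Conversely, given a satisfying assignment, put $u_\lambda<_ku_{\neg\lambda}$ for each true literal. In each clause, choose a true literal $\lambda_i$ and put $c_{i+1}<_lc_{i+2}<_lc_i$. Use negative coordinates for $o$ and the $u_\lambda$, and positive ones for $o'$ and the $c_i$. All gadgets can then be satisfied. ∎

### 3.6 Hardness for Incomparable Scales

Two incomparable scales make it possible to count, even when the granules are not prescribed.

For $A\subseteq P$, write $u\xrightarrow{A}v$ for the basic relation with $u<_fv$ when $f$ is finer than or equal to a member of $A$, and $u=_fv$ otherwise. It holds in $T_w$ whenever $u<v$ and the set of letters between $u$ and $v$ is $A$. We omit braces for singletons.

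Fix incomparable scales $g,h$, and a set $A\ni h$ with no member $f\succeq g$. A *counter* $z$ is a pair of instants with $\underline z\xrightarrow{A}\overline z$. Define
$$\mathrm{succ}(z,t):\ \overline z\xrightarrow{g}\underline t,\qquad\qquad\mathrm{less}(z,t):\ \underline z\xrightarrow{A\cup\{g\}}\overline t .$$
A *ruler* consists of counters $c_{-K},\dots,c_K$ with $\mathrm{succ}(c_i,c_{i+1})$. Any further counter $z$ on the ruler is subject to $\mathrm{less}(c_{-K},z)$ and $\mathrm{less}(z,c_K)$.

**Proposition 15.** *In every solution, each counter on a ruler shares its $g$-granule with exactly one $c_i$; call $i$ its value. On values, $\mathrm{succ}(z,t)$ implies $t=z+1$ and $\mathrm{less}(z,t)$ implies $z<t$. Conversely, every assignment of values obeying these conditions is realized in any word*
$$w_{-K}\,g\,w_{-K+1}\,g\cdots g\,w_K$$
*in which each factor $w_i$ has letter set $A$, by placing the counters of value $i$ at the two ends of $w_i$.*

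*Proof.* A counter satisfies $\underline z=_g\overline z$ and $\underline z<_h\overline z$. The constraint $\mathrm{succ}(z,t)$ gives $\overline z<_g\underline t$ and $\overline z=_h\underline t$. No counter can lie strictly between $z$ and $t$ at scale $g$, since its two instants would then lie in one $h$-granule.

Applied to $c_i$ and $c_{i+1}$, this shows that values exist. Applied to an arbitrary pair with $\mathrm{succ}(z,t)$, it gives $t=z+1$. The claim on $\mathrm{less}$ is immediate. The converse follows by reading the letters between the chosen positions. ∎

With chains of auxiliary counters, basic relations thus express all constraints $z\le t+c$, and all constant bounds, for polynomially bounded integers $c$. We always take $K$ polynomial and larger than the absolute value of every intended value.

**Theorem 16.** *If $d(P)\ge2$, satisfiability is NP-complete for the basic relations alone, both between instants and between intervals.*

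*Proof.* Let $h$ be incomparable with two distinct scales $g$ and $k$, named so that $g\not\preceq k$. Use a ruler with $A=\{h,k\}$.

Make a counter $z$ *short* by giving it a predecessor $z'$ and a successor $z''$, and imposing
$$\underline z\xrightarrow{h}p\xrightarrow{k}\overline z .$$
Make a counter $t$ *long* by imposing
$$\underline t\xrightarrow{h}p'\xrightarrow{k}q'\xrightarrow{h}\overline t .$$
Here $p,p',q'$ are fresh instants.

A short counter and a long counter cannot have the same value. If they did, we would have $\overline{z'}<\underline t$ and $\overline t<\underline{z''}$, hence
$$\underline z=_h\overline{z'}\le_h\underline t<_hp'\qquad\text{and}\qquad q'<_h\overline t\le_h\underline{z''}=_h\overline z=_hp .$$
The last equality uses $h\not\preceq k$. So $\underline z<p'$ and $q'<p$, and $p'<_kq'$ gives $\underline z<_kp$. But $\underline z\xrightarrow{h}p$ gives $\underline z=_kp$, because $k\not\preceq h$.

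We reduce from 3-colouring. For each vertex $v$, take a counter $0\le z_v\le2$. For the $e$-th edge $\{v,v'\}$, take a short counter equal to $z_v+3e$ and a long counter equal to $z_{v'}+3e$. Every solution gives a proper colouring.

Conversely, under a proper colouring no short counter shares its value with a long one, since different edges use disjoint ranges. Take $w_i=hkh$ if $i$ is the value of a long counter, and $w_i=hk$ otherwise. This word carries a solution. Proposition 13 transfers the result to intervals. ∎

**Theorem 17.** *Let $d(g)\ge1$, and let $r$ be preconvex but not convex. If $S$ contains the basic relations and the product relation $R$ that is $r$ at scale $g$ and universal elsewhere, then $\mathrm{SAT}(S)$ is NP-complete.*

*Proof.* Choose $h$ incomparable with $g$, and let $A=\{h\}$. Use two rulers and two extra instants $\bot,\top$, in the order $\bot$, first ruler, second ruler, $\top$. Link the end of each part to the start of the next by $\xrightarrow{P}$. Intended solutions separate the parts by all the letters of $P$, so endpoints in different parts form an interval. In constraints involving $R$, a counter $z$ stands for the instant $\underline z$.

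The nine basic relations other than *before*, *meets* and their converses correspond bijectively to the sign pairs
$$\bigl(\operatorname{sgn}(y^--x^-),\ \operatorname{sgn}(y^+-x^+)\bigr)\in\{-1,0,1\}^2 .$$
Let $M$ be the set of sign pairs of those among the nine that belong to $r$. For $z,t$ on the first ruler and $z',t'$ on the second, the constraint $[z,z']\,R\,[t,t']$ expresses
$$\bigl(\operatorname{sgn}(t-z),\ \operatorname{sgn}(t'-z')\bigr)\in M.\tag{2}$$
The *box* of a nonempty $M$ is the smallest product of integer intervals containing it. We prove hardness in three cases, then show that one of them occurs.

*(a) The relation $r$ contains before and overlaps but not meets, or the converse of $r$ does.* Then $[\bot,z]\,R\,[t,\top]$, or the converse constraint, expresses $z\ne t$. With counters in $\{0,1,2\}$, this encodes 3-colouring.

*(b) A row or column of $M$ contains its two ends but not its middle.* Fixing one of the two differences in (2) again expresses $\neq$.

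*(c) A corner of the box is missing from $M$.* Exchanging $z$ with $t$, or $z'$ with $t'$, reflects $M$. So assume that the missing corner has both coordinates least.

Let $(i_0,j_1)$ be the lexicographically least element of $M$. Some element of $M$ has second coordinate below $j_1$; among these, choose $(i_1,j_0)$ with $i_1$ least. Then $i_0<i_1$ and $j_0<j_1$, and every $(i,j)\in M$ has $i\ge i_1$ or $j\ge j_1$.

Given $z,s$ on the first ruler and $z',s'$ on the second, impose (2) with fresh $t,t'$, together with
$$|t-z|\le1,\qquad|t'-z'|\le1,\qquad t\le s+i_1-1,\qquad t'\le s'+j_1-1 .$$
This gadget implies $z<s\vee z'<s'$. Conversely, it is satisfiable when $z\le s$ and $z'\le s'$ and one of these inequalities is strict. For $(t-z,t'-z')$, take $(i_1,j_0)$ if $z<s$, and $(i_0,j_1)$ otherwise.

We reduce from 3SAT. For each propositional variable $X$, take a counter $0\le z_X\le1$ on the first ruler. Read $X$ as $0<z_X$ and $\neg X$ as $z_X<1$. For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, take counters $e_0,\dots,e_3$ on the second ruler with $e_0=0$ and $e_3=2$. Use the gadget to impose $\lambda_i\vee e_{i-1}<e_i$ for $i=1,2,3$.

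The three inequalities cannot all hold, so some literal is true. Conversely, if a literal is true, let $e_i-e_{i-1}$ be $0$ at that literal and $1$ at the other two.

*One of the three cases occurs.* Suppose that none does. If $M$ is nonempty, it contains the corners of its box by (c). By (b) it then contains the two extreme rows of the box, and then all its columns. So $M$ equals its box.

Let $\beta$ be a basic relation satisfying all atoms entailed by $r$. We show that $\beta$ belongs to $r$, which contradicts nonconvexity. Each atom true in $\beta$ is true in some member of $r$, since otherwise its negation would be entailed. We also use this consequence of Proposition 7, and its converse form:

(†) If $r$ contains *before* or *meets*, and also a member with $y^-<x^+$, then $r$ supports *overlaps* and so contains it.

If $\beta$ is *before*, then some member has $x^+<y^-$, so $\beta$ belongs to $r$.

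If $\beta$ is *meets*, then some member has $x^+\le y^-$ and some member has $y^-\le x^+$. Were *meets* absent, $r$ would contain *before* and, by (†), *overlaps*. This is case (a). The two converse relations are handled symmetrically.

Otherwise $\beta$ is one of the nine. Then $r$ has a member with $y^-<x^+$ and a member with $x^-<y^+$. Since *before* and *meets* have the same sign pair as *overlaps*, (†) shows that the sign pair of every member of $r$ lies in $M$. Each sign of $\beta$ is bounded above and below by the corresponding signs of members of $r$. So the sign pair of $\beta$ lies in the box, which is $M$, and $\beta$ belongs to $r$. ∎

### 3.7 The Largest Tractable Subclasses

**Theorem 18.** *Fix a finite partial order $P$ of qualitative scales, and let $S$ be a set of relations between intervals that contains the basic relations.*

1. *Suppose $d(P)=0$. If $S\subseteq\mathcal H_P$, algebraic closure decides $\mathrm{SAT}(S)$ in polynomial time. Otherwise $\mathrm{SAT}(S)$ is NP-complete. The same holds for analog scales.*
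2. *Suppose $d(P)\le1$ and $S=\prod_gS_g$, where each $S_g$ contains the basic and universal Allen relations. If $S_g$ is preconvex whenever $d(g)=0$ and convex whenever $d(g)=1$, scale-wise closure decides $\mathrm{SAT}(S)$ in polynomial time. Otherwise $\mathrm{SAT}(S)$ is NP-complete.*
3. *If $d(P)\ge2$, then $\mathrm{SAT}(S)$ is NP-complete.*

*Proof.* Membership in NP and the statement on analog scales follow from Proposition 4. Tractability is Theorem 11. Hardness in items 1 and 3 follows from Theorems 14 and 16.

For item 2, suppose first that some $S_g$ contains a relation that is not preconvex. Place the networks of Theorem NB at scale $g$ and leave the other scales unconstrained. This preserves satisfiability, since all granules may be taken to be singletons. In the remaining case, a scale of degree $1$ allows a preconvex relation that is not convex, and Theorem 17 applies. ∎

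The tractable half of item 2, for $d(P)=0$, is the interval theorem of Cohen-Solal [2026a]. The maximality asserted there concerns product relations. Item 1 and Proposition 12 show that this class is strictly contained in a tractable subalgebra once general unions are allowed and $m\ge2$.

**Remark 19.** Instants are generalized intervals whose endpoints are equal at all scales, so Theorem 11 applies to them. For a chain, all $2^{2m+1}$ relations between two instants are Horn. Indeed, $u\lhd_kv$ is excluded by the clause $u=_{k-1}v\to v\le_ku$, and equality is excluded by $u=_mv\to u<_mu$. For $d(P)=1$, products of point relations are Horn provided that $\ne$ is not used at a scale of degree $1$. Adding $\neq_g$ with $d(g)=1$ to the basic relations encodes 3-colouring, by Proposition 15.

## 4 Conclusion

For totally ordered scales, the Horn relations form the largest tractable set of multi-scale interval relations containing the basic ones, unless P = NP. Tractability survives when each scale is incomparable with at most one other, and for product classes containing the basic and universal relations we have located the exact boundary. As soon as one scale is incomparable with two others, the basic relations alone are NP-complete.

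Two questions remain open. When $d(P)=1$, we have shown that $\mathcal H_P$ is tractable, but our maximality result covers only product classes. For generalized intervals, we have shown that Horn relations are tractable when $d(P)\le1$, but we have not determined the maximal tractable classes.
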